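# What Does It Cost to Ignore Dependence? Sharp Bounds for Preemptive Scheduling with Exact Runtime Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler may know every task's runtime distribution exactly, assume that the runtimes are independent, and optimize exactly under that assumption. How far from optimal can it be when the runtimes are dependent? For total completion time of $n$ preemptible tasks on one processor, we show that the worst-case ratio to an optimal scheduler that knows the joint distribution is
$$(\kappa+o(1))\,n^{1/4}\sqrt{\ln n},\qquad \kappa=(27/128)^{1/4}\approx0.678 .$$
Exact marginals and exact optimization can therefore be polynomially worse than round robin, which uses no information. Accepting a very small loss under independence removes most of this risk. *Guarded Gittins* uses only the marginals and is within a factor $1+\delta$ of optimal under independence. Under arbitrary dependence, its ratio is at most $(\kappa+o(1))(\ln\frac1\delta\,\ln\ln\frac1\delta)^{1/4}$ for every $n$. A lower bound for all policies, including randomized ones, matches this guarantee with the same constant.

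## 1 Introduction

Runtime histories are often summarized by one distribution per task. A scheduler that multiplies these distributions obtains a problem with a classical solution: on one processor with preemption, the Gittins policy minimizes expected total completion time. Anonymous (2026) compares such a product prediction with the true joint distribution, giving both to the same exact planner, and shows that the product can lead to higher cost. For nonpreemptible terminal tasks, that paper bounds the difference from both sides. It also shows that both bounds can fail with preemption, leaving the size of the loss undetermined.

A small example shows that the product prediction can be worse than no prediction. Three tasks have runtimes $(x_A,x_B,x_C)=(5,2,2)$ with probability $1/9$, and $(1,7,1)$ or $(1,1,7)$ with probability $4/9$ each. The planner that assumes independence first gives each task one tick. If all three remain unfinished, it expects $B$ and $C$ to be long and finishes $A$ first. The completion times sum to $7+8+9=24$, whereas round robin pays $5+6+9=20$. The two policies have equal expected cost on the other outcomes. Round robin is always within a factor two of optimal, which leads to the question:

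*With exact task marginals, how much can an exact scheduler lose by assuming independence, and what does it cost to prevent that loss?*

**Our contributions.** Every policy that is optimal for the product of the marginals has ratio at most $(\kappa+o(1))n^{1/4}\sqrt{\ln n}$, even against a clairvoyant scheduler. If each runtime is pairwise independent of all but $d$ others, $d$ replaces $n$ (Theorem 4). One joint distribution forces this ratio on all such policies, against a comparator that receives the same feedback (Theorem 5). Both bounds persist with positive save and resume durations when runtimes are scaled up (Proposition 10). Among policies within a factor $1+\delta$ of optimal under independence, the best worst-case ratio under dependence is $(\kappa+o(1))(\ln\frac1\delta\ln\ln\frac1\delta)^{1/4}$ (Theorems 6 and 7).

## 2 Related work

Index policies are optimal for preemptive single-machine scheduling of independent jobs (Sevcik, 1974; Weiss, 1995), and they yield constant-factor guarantees on parallel machines (Megow & Vredeveld, 2014). Our ranks are the prevailing charges of Weber (1992), and Lemma 1 is his optimality argument with its slack terms retained. Moseley et al. (2025) show that Gittins can lose a factor $\Omega(n)$ when jobs are independent but their distributions are slightly misspecified. We study the complementary error, in which every marginal is right and only the dependence is wrong. This comparison, and the feedback model, come from Anonymous (2026).

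The price of correlations compares a decision optimized under independence with a distributionally robust decision (Agrawal et al., 2012). For pairwise-independent prophet inequalities, Abdallah & Wajc (2026) compare algorithms that know only the marginals with the best online algorithm that knows the joint distribution. Our benchmark is the scheduling analogue of theirs.

Round robin is 2-competitive (Motwani et al., 1994). Sharing the processor with it loses a factor $1+\delta$ on a correct prediction and guarantees ratio $O(1/\delta)$ otherwise (Purohit et al., 2018). For arbitrary errors in predicted job sizes, deterministic algorithms need ratio $\Omega(\delta^{-1/2})$ (Wei & Zhang, 2020), and this order is attained (Benomar & Perchet, 2026; Li et al., 2026). Switching to round robin after an observed error is a standard device, used for example by Li et al. With exact marginals, however, no observation is impossible under the prediction. We use a statistical test instead, and obtain a trade-off that is polylogarithmic in $1/\delta$ for this class of errors.

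## 3 Scheduling model and policy construction

### 3.1 Problem definition

There are $n$ single-task workflows, all ready at time zero on one processor. Their positive integer runtimes $\boldsymbol x$ follow a finite-support distribution $P$ with marginals $f_i$. Put $Q=\prod_i f_i$ and $X=\sum_i x_i$. In each tick, a policy waits or executes one task and observes whether it finishes. Policies may randomize. Preemption is free except in Appendix A.3.

The cost $C_\pi$ is the sum of completion times. Equivalently, each tick costs the number of tasks unfinished at its start. Let $C_{\min}(P)$ be the least expected cost of a policy that knows $P$. A policy is *$Q$-optimal* if $\mathbb E_QC_\pi=C_{\min}(Q)$. This includes the Bellman scheduler of Anonymous (2026) supplied with $Q$, under any tie-breaking rule. Every $P$-possible vector is $Q$-possible, so no fallback is needed.

For a vector $\boldsymbol v$, define
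$$\Phi(\boldsymbol v)=\sum_{i\le j}\min(v_i,v_j),\qquad \bar\Phi=\mathbb E_P\Phi(\boldsymbol x).$$
The optimal clairvoyant schedule runs shorter tasks first and costs $\Phi(\boldsymbol x)$. Hence $\mathbb EX\le\bar\Phi\le C_{\min}(P)$. Round robin costs at most $X+2\sum_{i<j}\min(x_i,x_j)\le2\Phi(\boldsymbol x)$.

### 3.2 Scheduling with task marginals

Fix one task with largest possible runtime $\ell$. Take the least concave majorant of the points $(\mathbb E\min(x,a),\Pr(x\le a))$ for $0\le a\le\ell$. Its slope between points $a-1$ and $a$ is positive; call it $1/\rho(a)$. The *rank* $\rho(a)$ of the task's $a$th tick is nondecreasing in $a$. A *block* is a maximal run of ticks with equal rank. The task's *final rank* is $R=\rho(x)$.

The majorant exceeds point $a$ by
$$e(a)=\sum_{c\le a}\left[\frac{\Pr(x\ge c)}{\rho(c)}-\Pr(x=c)\right]\ge0,$$
which vanishes at $a=0$ and at the end of every block. Thus $e(a)>0$ implies $\rho(a)=\rho(a+1)$. For every function $\psi$, summation by parts gives
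$$\mathbb E\sum_{a\le x}\psi(a)-\mathbb E[R\,\psi(x)]=\sum_{a<\ell}\rho(a)e(a)\,[\psi(a)-\psi(a+1)].\tag{1}$$
The right side is nonnegative if $\psi$ is nonincreasing within blocks, and nonpositive if it is nondecreasing within blocks. In particular, for every function $h$,
$$\mathbb E\sum_{a\le x}h(\rho(a))=\mathbb E[R\,h(R)],\qquad \mathbb ER=\mathbb Ex.\tag{2}$$

The *Gittins policy* executes the task whose next tick has the least rank, breaking ties by index. Write
$$N(r)=\#\{i:R_i\ge r\},\qquad \mu(r)=\sum_i\Pr(R_i\ge r).$$
When this policy executes a tick of rank $r$, at most $N(r)$ tasks are unfinished. The function $\mu$ depends only on the marginals.

**Definition 1 (Guarded Gittins).** *Fix $\delta\in(0,1)$ and follow the Gittins policy. Before each tick, let $r$ be its rank and $w$ the number of unfinished tasks. Switch permanently to round robin if*
$$w\ge3\quad\text{and}\quad\frac{\mu(r)^{w-2}}{(w-2)!}\le\frac{\delta}{w^2}.\tag{3}$$

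## 4 Theoretical guarantees and proofs

We first describe all $Q$-optimal policies. We then determine their worst-case loss and the cost of preventing it.

### 4.1 Optimal policies under independence

For a deterministic policy, let $w_j(a)$ count the unfinished tasks at the start of task $j$'s $a$th tick. This count is nonincreasing in $a$. It is the same for all $x_j\ge a$, so it is a function of the other runtimes. Let $U$ be the cost of ticks without execution. Let $I$ be the sum of $(R_j-R_i)_+$ over pairs in which $j$ finishes before $i$.

**Lemma 1 (Cost decomposition).** *Every deterministic policy with finite cost under $Q$ satisfies*
$$\mathbb E_QC_\pi=\mathbb E_Q\Big[\Phi(\boldsymbol R)+U+I+\sum_j\sum_{a<\ell_j}\rho_j(a)e_j(a)\{w_j(a)-w_j(a+1)\}\Big].\tag{4}$$
*The Gittins policy is $Q$-optimal, and $C_{\min}(Q)=\mathbb E_Q\Phi(\boldsymbol R)$.*

*Proof.* We have $C_\pi=U+\sum_j\sum_{a\le x_j}w_j(a)$. Condition on the other runtimes and apply (1) with $\psi=w_j$. The sum $\sum_jR_jw_j(x_j)$ counts each final rank once and, for each pair, the final rank of the task that finishes first. It therefore equals $\Phi(\boldsymbol R)+I$, which proves (4).

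The last three terms in (4) are nonnegative. They vanish for the Gittins policy, which never waits, executes ticks in rank order, and never interrupts a block. □

Comparing this optimum with round robin on two independent tasks gives
$$\mathbb E\min(R_i,R_j)\le2\,\mathbb E\min(x_i,x_j).\tag{5}$$

Let $D_{ij}$ be the execution that $j$ receives before $i$ finishes. Let $q$ be the least positive mass of $Q$, and let $\gamma$ be the least difference between distinct ranks, with $\gamma=\infty$ if all ranks agree.

**Lemma 2 (Optimal policies follow the ranks).** *Suppose a deterministic policy has $\Delta:=\mathbb E_QC_\pi-\mathbb E_Q\Phi(\boldsymbol R)<q\gamma$. On every $Q$-possible vector, $I=0$, $U\le\Delta/q$, and*
$$D_{ij}\le\#\{a\le x_j:\rho_j(a)\le R_i\}+\Delta/q.\tag{6}$$

*Proof.* A positive $I$ is at least $\gamma$, so (4) gives the first two claims. Put $t=\#\{a:\rho_j(a)\le R_i\}$, so that $e_j(t)=0$. If $D_{ij}\le t$, then (6) holds. Otherwise put $a=D_{ij}$, and let $t'\le x_j$ be the least support point of $f_j$ above $t$.

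If $a\ge t'$, replacing $x_j$ by $t'$ makes $j$ finish before $i$ with a larger final rank. This contradicts $I=0$. Hence $(t,a]$ contains no support point, which gives $\rho_j(a)e_j(a)\ge(a-t)f_j(t')$. Also $w_j(a)>w_j(a+1)$, since $i$ finishes between these ticks. This term contributes at least $q(a-t)$ to (4), so $a-t\le\Delta/q$. □

A randomized $Q$-optimal policy is $Q$-optimal for almost every seed, so the lemma applies to it with $\Delta=0$.

### 4.2 The loss from ignoring dependence

Both upper bounds in this paper use one estimate. For a positive integer $d$ and a rank cap $r_0\in(0,\infty]$, define
$$\Gamma(d,r_0)=\sum_j\ \sum_{a\le x_j:\ \rho_j(a)\le r_0}\min\{d,N(\rho_j(a))\}.$$
This charges each tick for at most $d$ tasks that may be waiting behind it.

**Proposition 3 (Cost of $d$ waiting tasks).** *Let $\eta=\sum_i\mathbb E\min(R_i,r_0)/\bar\Phi$. Under arbitrary dependence,*
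$$\mathbb E_P\Gamma(d,r_0)\le\big(\min\{\kappa,\,2\eta^{1/4}\}+o(1)\big)\,d^{1/4}\sqrt{\ln d}\ \bar\Phi,$$
*where the $o(1)$ term depends only on $d$ and vanishes as $d\to\infty$.*

Appendix A.2 gives the proof. The two factors have different sources. A runtime is smaller than $\varepsilon$ times its final rank with rank-weighted probability at most $\varepsilon$, which produces $d^{1/4}$. Execution beyond $L$ times the current rank is exponentially rare in $L$, which produces $\sqrt{\ln d}$.

**Theorem 4 (Arbitrary dependence).** *Suppose each runtime is pairwise independent of all but at most $d$ others. Every $Q$-optimal policy satisfies*
$$\mathbb E_PC_\pi\le(\kappa+o(1))\,d^{1/4}\sqrt{\ln d}\ \bar\Phi$$
*as $d\to\infty$, uniformly in $n$ and $P$. The choice $d=n$ is always permitted.*

*Proof.* Lemma 2 gives $C_\pi=X+\sum_{i\ne j}D_{ij}$. For an independent pair, (6), (2) and (5) give
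$$\mathbb ED_{ij}\le\mathbb E[R_j\mathbb 1_{\{R_j\le R_i\}}]\le2\,\mathbb E\min(x_i,x_j).$$
These pairs and $X$ together contribute at most $4\bar\Phi$. Now sum (6) over dependent pairs. Tick $a$ of task $j$ is counted at most $\min\{d,N(\rho_j(a))\}$ times, so the sum is at most $\Gamma(d,\infty)$. Apply Proposition 3. □

### 4.3 A matching worst-case distribution

In the hard distribution, usually just one task needs more than one tick. Occasionally all tasks do. In that event, a few tasks that look short are long, and many tasks that look long are short.

**Theorem 5 (Lower bound).** *For every sufficiently large $n$, there is a distribution $P$ on $n$ tasks such that every $Q$-optimal policy satisfies*
$$\mathbb E_PC_\pi\ge(\kappa-o(1))\,n^{1/4}\sqrt{\ln n}\ C_{\min}(P).$$

*Proof.* **Construction.** Set
$$\nu=\Big\lceil\frac{n^{5/2}}{\sqrt6}\Big\rceil,\qquad \ell=\Big\lfloor\frac34\nu\ln n\Big\rfloor,\qquad k=\Big\lceil\sqrt{\frac{2n^4}{3\ell}}\,\Big\rceil,\qquad b=n-k,$$
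and put $M=(\nu+1)/(nb)$ and $\nu'=\nu+1+nb$. Then $k=\Theta(n^{3/4}/\sqrt{\ln n})$ and $\nu'\sim\nu$. There are $k$ tasks of type $A$ and $b$ of type $B$. The distribution $P$ is proportional to the following weights.

- The *burst* has total weight 1. Every $A$-task has runtime $\ell$. The $B$-runtimes are a uniformly random cyclic shift of $(1+n,1+2n,\dots,1+bn)$.
- For each $B$-task, an outcome of weight $M$ gives it runtime $1+\nu'$ and all other tasks runtime 1.
- For each $A$-task and each $2\le a<\ell$, an outcome of weight $\nu^{-1}(1-1/\nu)^{a-\ell}$ gives it runtime $a$ and all other tasks runtime 1.

For an $A$-task and $2\le a\le\ell$, the event $\{x\ge a\}$ has weight $(1-1/\nu)^{a-\ell}=O(n^{3/4})$. The total weight is therefore $Z=1+bM+O(kn^{3/4})\sim bM=\Theta(n^{3/2})$.

**Ranks.** For an $A$-task, $\Pr(x=a)\ge\Pr(x\ge a)/\nu$ at every tick. A block's rank is the ratio of the sums of $\Pr(x\ge a)$ and $\Pr(x=a)$ over the block. Hence all $A$-ranks are at most $\nu$.

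For a $B$-task, let $t$ end the block containing tick 2. Since $e(1)\ge0=e(t)$,
$$\rho(2)\ge\frac{\sum_{a=2}^t\Pr(x\ge a)}{\Pr(2\le x\le t)}.$$
Measured in weights, the numerator is at least $M(t-1)$. The denominator is at most $(t-1)/(nb)$ if $t<1+\nu'$, and it equals $M+1=\nu'/(nb)$ if $t=1+\nu'$. In both cases $\rho(2)\ge Mnb=\nu+1$.

By Lemma 2, in the burst every $A$-task finishes before any $B$-task. Thus
$$Z\,\mathbb E_PC_\pi\ge bk\ell.\tag{7}$$

**Comparator.** A policy that knows $P$ first gives each task one tick, at weighted cost at most $Zn^2=o(n^4)$. If one task remains, it finishes that task. The weighted cost of these continuations is at most
$$bM\nu'+k\nu(1-1/\nu)^{-\ell}=(1/6+o(1))n^4.$$
Otherwise the burst has occurred. Finishing one $B$-task costs at most $n^3$ and reveals the shift. The policy then runs the remaining tasks shortest first, at cost at most
$$\sum_{s=1}^b(b-s+1+k)\,ns+\frac{\ell k(k+1)}2=(1/6+1/3+o(1))n^4.$$
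Therefore
$$Z\,C_{\min}(P)\le(2/3+o(1))n^4.\tag{8}$$
Dividing (7) by (8) gives $(1-o(1))\sqrt{3\ell/2}\,/n=(\kappa-o(1))n^{1/4}\sqrt{\ln n}$. □

### 4.4 Guarantee for Guarded Gittins

Put $\Lambda=\ln(1/\delta)$. In the next two theorems, $o(1)$ refers to $\delta\to0$ and is uniform over instances.

**Theorem 6 (Guarded Gittins).** *For every $n$ and $P$, Guarded Gittins satisfies*
$$\mathbb E_QC_\pi\le(1+\delta)\,C_{\min}(Q),\qquad \mathbb E_PC_\pi\le(\kappa+o(1))\,(\Lambda\ln\Lambda)^{1/4}\,\bar\Phi.$$

*Proof.* Let $E$ be the event that the policy switches. Ticks before the switch cost no more than the full Gittins schedule, and later ticks cost at most $2\Phi(\boldsymbol x)$.

**Independent runtimes.** For each $w\ge3$, let $r_w$ be the least rank satisfying (3), if one exists. On $E$, some $w$ has $N(r_w)\ge w$. Fix $i\le j$. Then at least $w-2$ tasks other than $i$ and $j$ have final rank at least $r_w$. Under $Q$, the event that this holds for some $w$ is independent of $(x_i,x_j)$. A union bound over subsets bounds its probability by
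$$\sum_w\frac{\mu(r_w)^{w-2}}{(w-2)!}\le\sum_{w\ge3}\frac\delta{w^2}\le\frac\delta2.$$
Summing over $i\le j$ gives $2\,\mathbb E_Q[\Phi(\boldsymbol x)\mathbb 1_E]\le\delta\,\mathbb E_Q\Phi(\boldsymbol x)\le\delta\,C_{\min}(Q)$. This proves the first claim.

**Dependent runtimes.** Let $\boldsymbol x'$ be an independent copy of $\boldsymbol x$, and put $n_a=\#\{i:x_i\ge a\}$. By (5) and Jensen's inequality,
$$\int_0^\infty\mu(r)^2dr=\sum_{i,j}\mathbb E\min(R_i,R'_j)\le2\sum_{a\ge1}(\mathbb En_a)^2\le2\,\mathbb E_P\sum_{a\ge1}n_a^2\le4\bar\Phi.\tag{9}$$

Consider a tick before the switch, with rank $r$ and cost $w\le N(r)$. If $w\ge3$, test (3) has failed. With $v=w-2$, the bounds $v!\ge(v/e)^v$, $w^2\le9^v$ and $v\ge w/3$ give
$$(w-2)\ln\frac{w}{74\,\mu(r)}<\Lambda.\tag{10}$$
Every such tick falls into at least one of three cases.

1. Suppose $\mu(r)<\ln\Lambda$. Then (10) gives $w\le d_1$ for an integer $d_1=(1+o(1))\Lambda/\ln\Lambda$. These ticks cost at most $\Gamma(d_1,\infty)$. By Proposition 3, its expectation is at most $(\kappa+o(1))(\Lambda\ln\Lambda)^{1/4}\bar\Phi$.

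2. Suppose $w\le\Lambda^{1/5}\mu(r)$. By (2), monotonicity of $\mu$, and (9), these ticks have expected cost at most
$$\Lambda^{1/5}\sum_j\mathbb E[R_j\mu(R_j)]\le\Lambda^{1/5}\int_0^\infty\mu(r)^2dr\le4\Lambda^{1/5}\bar\Phi.$$

3. Suppose $\mu(r)\ge\ln\Lambda$ and $w>\Lambda^{1/5}\mu(r)$. For large $\Lambda$, (10) gives $w\le d_2=\lceil6\Lambda/\ln\Lambda\rceil$. Let $r_0$ be the largest rank with $\mu(r_0)\ge\ln\Lambda$. These ticks cost at most $\Gamma(d_2,r_0)$. By (9), $\eta\bar\Phi=\int_0^{r_0}\mu(r)\,dr\le4\bar\Phi/\ln\Lambda$. Proposition 3 therefore bounds their expected cost by $o((\Lambda\ln\Lambda)^{1/4})\bar\Phi$.

Adding the three cases and $2\bar\Phi$ for round robin proves the second claim. □

### 4.5 A matching lower bound for all policies

**Theorem 7 (Optimality of the guard).** *For every sufficiently small $\delta$, there is a distribution $P$ such that every policy with $\mathbb E_QC_\pi\le(1+\delta)C_{\min}(Q)$ satisfies*
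$$\mathbb E_PC_\pi\ge(\kappa-o(1))\,(\Lambda\ln\Lambda)^{1/4}\,C_{\min}(P).$$
*The policy may randomize and may know $P$.*

*Proof.* Fix $\xi\in(0,1)$ and use the distribution of Theorem 5 with $n=\lfloor(1-\xi)\Lambda/\ln\Lambda\rfloor$. Call a seed *deviating* if, on some burst vector, a $B$-task finishes before some $A$-task.

For such a seed and vector, keep the runtime of the first $B$-task to finish and raise all other $B$-runtimes to $1+\nu'$. The execution is unchanged up to that completion, so $I\ge1$ on the new vector. Its probability under $Q$ is
$$p=Z^{-k}(bZ)^{-1}(M/Z)^{b-1}=\exp\{-(1+o(1))\,n\ln n\}.$$
All runtimes are at most $\ell$, so $C_{\min}(Q)\le n^2\ell$. By (4), the probability of a deviating seed is at most $\delta n^2\ell/p$. This tends to zero because $n\ln n\le(1-\xi)\Lambda$.

Every other seed satisfies (7). By (8), the ratio is at least $(\kappa-o(1))n^{1/4}\sqrt{\ln n}=(\kappa-o(1))\{(1-\xi)\Lambda\ln\Lambda\}^{1/4}$. Let $\xi$ tend to zero sufficiently slowly. □

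## 5 Conclusion

Exact optimization under a false independence assumption loses a factor $(\kappa+o(1))n^{1/4}\sqrt{\ln n}$ in the worst case, even when every marginal is correct. One test on the number of unfinished tasks replaces this factor by $(\kappa+o(1))(\ln\frac1\delta\ln\ln\frac1\delta)^{1/4}$ at relative cost $\delta$ under independence, and no policy does asymptotically better. The upper bounds concern single-task workflows on one processor with negligible preemption overhead. Multi-task workflows, and overheads comparable to the runtimes, remain open.

## A Theory details and proofs

Fix a rank cap $r_0$. Write $\bar R_i=\min(R_i,r_0)$ and $Y=\sum_i\mathbb E\bar R_i$. By (2), $Y\le\mathbb EX$.

### A.1 Runtimes compared with ranks

**Lemma 8 (Early and late completion).** *For one task and every nonincreasing integrable $g:[0,\infty)\to[0,\infty)$,*
$$\mathbb E[\bar R\,g(x/\bar R)]\le\mathbb E\bar R\int_0^\infty g(u)\,du.\tag{11}$$
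*For $L>1$, the overrun $V=\#\{a\le x:a>L\rho(a)\}$ satisfies*
$$\mathbb EV\le Le^{1-L}\,\mathbb Ex.\tag{12}$$

*Proof.* The function $\psi(a)=g(a/\min\{\rho(a),r_0\})$ is nonincreasing within blocks. By (1),
$$\mathbb E[\bar R\,g(x/\bar R)]\le\mathbb E[R\psi(x)]\le\mathbb E\sum_{a\le x}\psi(a)\le\mathbb E\sum_{a\ge1}g(a/\bar R).$$
The last sum is at most $\bar R\int g$, which proves (11).

For (12), put $\theta=1-1/L$ and $\psi(a)=e^{\theta a/\rho(a)}$, which is nondecreasing within blocks. On every outcome,
$$R(e^{\theta x/R}-1)=\theta\int_0^xe^{\theta t/R}dt\le\theta\sum_{a\le x}\psi(a).$$
Let $H=\mathbb E\sum_{a\le x}\psi(a)$. Then (1) gives $H\le\mathbb E[Re^{\theta x/R}]\le\mathbb Ex+\theta H$, so $H\le L\,\mathbb Ex$. Each tick counted by $V$ has $\psi(a)\ge e^{L-1}$. □

The next lemma turns (11) into a bound on pairs without using independence. Write $\Psi_J(\boldsymbol v)=\sum_{i<j,\ i,j\in J}\min(v_i,v_j)$.

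**Lemma 9 (Ranks of a random set).** *Let $J$ be a set of at most $d$ tasks, chosen as any function of $\boldsymbol x$. Then*
$$\mathbb E_P\Psi_J(\bar{\boldsymbol R})\le\sqrt{\tfrac32\,d\,Y\,\mathbb E_P\Psi_J(\boldsymbol x)}.$$

*Proof.* For $\varepsilon>0$, take $g(u)=\frac{\varepsilon d}2(1-u/\varepsilon)_+^2$, whose integral is $\varepsilon^2d/6$. Minimizing over $u\ge0$ shows that
$$su+g(u)\ge\varepsilon c_s,\qquad c_s=s-\frac{s^2}{2d},\qquad 0\le s\le d.$$
Number the tasks of $J$ by $s=0,1,\dots$ in decreasing order of runtime. Then $\Psi_J(\boldsymbol x)=\sum_ssx_s$. Let $z_0\ge z_1\ge\cdots$ be their capped final ranks, sorted separately. Since $c_s$ is nondecreasing, the rearrangement inequality gives
$$\Psi_J(\boldsymbol x)+\sum_{s}\bar R_s\,g(x_s/\bar R_s)\ge\varepsilon\sum_sc_s\bar R_s\ge\varepsilon\sum_sc_sz_s.$$
For every $K\le d$,
$$\sum_{s<K}c_s=\Big(1-\frac{2K-1}{6d}\Big)\sum_{s<K}s\ge\frac23\sum_{s<K}s.$$
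Summation by parts therefore gives $\sum_sc_sz_s\ge\frac23\sum_ssz_s=\frac23\Psi_J(\bar{\boldsymbol R})$. Extend the sum of the $g$-terms to all tasks and apply (11):
$$\mathbb E_P\Psi_J(\bar{\boldsymbol R})\le\frac3{2\varepsilon}\,\mathbb E_P\Psi_J(\boldsymbol x)+\frac{\varepsilon d}4\,Y.$$
Taking the infimum over $\varepsilon$ completes the proof. □

### A.2 Proof of Proposition 3

For large $d$, set $L=\frac34\ln d+\ln\ln d$ and $m=\lceil d^{4/5}\rceil$. Let $J$ contain the $\min(d,n)$ tasks of largest final rank. For $r\le r_0$, we have $\min\{d,N(r)\}=\#\{i\in J:\bar R_i\ge r\}$. If tick $a$ of task $j$ is not an overrun and is charged for $i\in J$, then $a\le L\rho_j(a)\le L\bar R_i$. Hence
$$\Gamma(d,r_0)\le d\sum_jV_j+\sum_j\sum_{i\in J}\min(x_j,L\bar R_i).\tag{13}$$
By (12), the first term has expectation at most $dLe^{1-L}\bar\Phi=O(d^{1/4})\bar\Phi$.

Sort the runtimes as $y_1\ge y_2\ge\cdots$, padding with zeros, and write
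$$\Phi(\boldsymbol x)=X+S_1+S_2,\qquad S_1=\sum_{p\le m}(p-1)y_p,\qquad S_2=\sum_{p>m}(p-1)y_p.$$
In the double sum of (13), the longest task contributes at most $LY\le L\bar\Phi$ in expectation. Positions $p>m$ contribute at most $d\sum_{p>m}y_p\le(d/m)\Phi(\boldsymbol x)$. Both expectations are $O(d^{1/4})\bar\Phi$.

Positions $2\le p\le m$ contribute $\int_0^\infty u(t)v(t/L)\,dt$, where
$$u(t)=\#\{2\le p\le m:y_p>t\},\qquad v(t)=\#\{i\in J:\bar R_i>t\}.$$
Use the norm $\|f\|^2=\mathbb E_P\int_0^\infty f(t)^2dt$. By Cauchy–Schwarz, the expected contribution is at most $\sqrt L\,\|u\|\,\|v\|$. The first norm satisfies
$$\|u\|^2=\mathbb E_P\sum_{p=2}^m(2p-3)y_p\le2\,\mathbb E_PS_1.$$

Let $J_1$ consist of the members of $J$ among the $m$ longest tasks, and let $J_2=J\setminus J_1$. Split $v=v_1+v_2$ accordingly, so that $\|v_s\|^2\le2\,\mathbb E_P\Psi_{J_s}(\bar{\boldsymbol R})+Y$. We have $|J_1|\le m$ and $\Psi_{J_2}(\boldsymbol x)\le S_2$. Lemma 9 gives
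$$\|v_1\|^2\le(\sqrt{6m}+1)\bar\Phi,\qquad \|v_2\|^2\le\sqrt{6d\,Y\,\mathbb E_PS_2}+Y.$$

Put $\alpha=\mathbb E_PS_1/\bar\Phi$ and $\beta=\mathbb E_PS_2/\bar\Phi$, and recall that $\eta=Y/\bar\Phi$. The triangle inequality and $\sqrt L\,m^{1/4}=O(d^{1/4})$ yield
$$\frac{\mathbb E_P\Gamma(d,r_0)}{\bar\Phi}\le\sqrt L\,(24\,d\,\alpha^2\beta\eta)^{1/4}+O(d^{1/4})=\Big[\big(\tfrac{27}2\alpha^2\beta\eta\big)^{1/4}+o(1)\Big]d^{1/4}\sqrt{\ln d}.$$
Since $\alpha+\beta+\eta\le1$, the arithmetic–geometric mean inequality gives $\alpha^2\beta\eta\le1/64$. The leading coefficient is thus at most $(27/128)^{1/4}=\kappa$. It is also at most $2\eta^{1/4}$, because $\alpha,\beta\le1$. □

### A.3 Positive operation durations

In the model of Anonymous (2026), starting, saving and resuming a task occupy the processor for known durations and reveal nothing about runtimes.

**Proposition 10 (Fixed overheads).** *Fix these durations and $P$, and let $P_T$ be the law of $T\boldsymbol x$ for a positive integer $T$. In the model with overheads, let $\pi_T$ be optimal for the product of the marginals of $P_T$. As $T\to\infty$, the limit superior of $\mathbb E_{P_T}C_{\pi_T}/C_{\min}(P_T)$ is at most the factor in Theorem 4. For the distribution of Theorem 5, the limit inferior is at least the factor in that theorem.*

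*Proof.* Identity (4) and Lemma 2 remain valid, with operations counted in $U$. Scaling multiplies ranks and $\gamma$ by $T$, while preserving $q$ and the number of blocks. The Gittins schedule needs a bounded number of operations per block. Hence $\pi_T$ has $\Delta=O(1)$, with a constant independent of $T$.

Lemma 2 therefore applies for large $T$. The proof of Theorem 4 acquires only an additive $O(1)$, while $\bar\Phi\ge T$. For the lower bound, $I=0$ still forces the completion order used in (7). The scaled comparator preempts at most $n$ times, so its cost is $T$ times its original cost plus $O(1)$. □
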